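\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\title{When Is Implicit Maximum Likelihood Estimation\\ Exactly Maximum Likelihood?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit maximum likelihood estimation (IMLE) fits a model by minimizing the expected squared distance from each data example to the nearest of $m$ samples. Li and Malik state that, for certain translation-closed families, a reweighted form of this objective is minimized exactly at the maximum likelihood estimate for every $m$. We show that this fails for anisotropic Gaussians, and we replace it with a theorem for general smooth models. If the likelihood has a stable unique maximizer and the scores of the examples span the parameter space, exact equivalence holds for every finite $m$ above a threshold. The spanning condition is necessary for any guarantee based on the likelihoods of the examples. Under quantitative smoothness bounds, the threshold is $O(\gamma^{-d/2})$ in dimension $d$, where $\gamma$ is the spanning margin, and this order is optimal. Among smooth strictly log-concave location families, equivalence for every $m$ characterizes spherical symmetry. For isotropic Gaussians with unknown mean and variance we find a sharp threshold, which is $d^{(1/4+o(1))d}$ on typical data.
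\end{abstract}

\section{Introduction}

Many generative models are easy to sample from but have densities that are hard to evaluate. Such models are called \emph{implicit}~\citep{diggle}, and fitting them requires an objective that can be estimated from samples. Implicit maximum likelihood estimation (IMLE), due to \citet{limalik}, draws $m$ samples and pulls the nearest one towards each data example. It has since been developed for image synthesis and control~\citep{adaptive,rsimle,roms,wimle}.

The method is named after Theorem~1 of \citet{limalik}. That theorem asserts that, under six conditions, the examples can be weighted so that the minimizer of the objective \emph{equals} the maximum likelihood estimate (MLE), with finitely many examples and samples. This paper studies when that identity holds.

\subsection{Challenges in Establishing Equivalence}

The six conditions are strong. They require the family to be closed under translations, to satisfy a stochastic dominance property, and to give an auxiliary function exactly one critical point. As we show in Section~\ref{sec:why}, they exclude Gaussians with unknown variance, and they do not imply the stated conclusion. \citet{adaptive} relax a different requirement, that all examples have the same optimal likelihood, by generalizing the objective. \citet{rsimle} change the distribution of latent codes used in training.

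Other work describes the limit $m\to\infty$. It is classical in random quantization that the expected squared distance from $x\in\R^d$ to the nearest sample scales as $(m\,p(x))^{-2/d}$~\citep{zador,graf}, and the logarithmic form of this fact underlies entropy estimation~\citep{kl}. \citet{thiede} show that an unweighted nearest-sample loss therefore favours a flattened version of the data density. \citet{pz} show that the asymptotic regime of quantization can require extremely many samples. Simulated likelihood methods~\citep{diggle,fs} approximate the MLE using a density estimate. None of these limit results gives an identity at finite $m$. We know of no earlier proof of such an identity for general models, nor of a lower bound on the $m$ that it requires.

\subsection{Our Contribution}

We keep the loss of \citet{limalik} and their notion of equivalence.
\begin{itemize}
\item Theorem~\ref{thm:main} proves exact equivalence for general smooth models and every $m$ above a finite threshold. It assumes no translation closure, no stochastic dominance and nothing about other critical points. Its one structural condition is necessary, and its threshold has the optimal order in the spanning margin.
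\item Theorem~\ref{thm:all} identifies the smooth strictly log-concave location families in which equivalence holds for every $m\ge1$. They are the spherically symmetric ones.
\item Theorem~\ref{thm:gauss} finds the threshold for Gaussians with unknown mean and variance, with the sharp constant in high dimensions.
\item Theorem~\ref{thm:free} shows that weights defined through sampling alone recover the MLE up to $O(m^{-2/d})$.
\end{itemize}

\subsection{Organization}

\begin{enumerate}\setcounter{enumi}{1}
\item \emph{Weighted Implicit Maximum Likelihood Estimator:} the idea behind the weights, and the definition of exactness.
\item \emph{Why a New Theorem Is Needed:} a counterexample to the original statement.
\item \emph{Analysis:} the theorems and their conditions.
\item \emph{Discussion:} two questions about scope.
\item \emph{Conclusion:} a summary.
\item \emph{Appendix:} the lemmas, followed by the proofs of the stated results.
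\end{enumerate}

\section{Weighted Implicit Maximum Likelihood Estimator}

\subsection{Intuition}

Let $\theta^*$ be the MLE. For large $m$, the loss at $x_i$ is nearly proportional to $p_\theta(x_i)^{-2/d}$. If we weight it by $p_{\theta^*}(x_i)^{2/d}$, the inequality of arithmetic and geometric means (AM--GM) gives
\[
\frac1n\sum_{i=1}^n\left(\frac{p_{\theta^*}(x_i)}{p_\theta(x_i)}\right)^{2/d}\ \ge\ \left(\prod_{i=1}^n\frac{p_{\theta^*}(x_i)}{p_\theta(x_i)}\right)^{2/(dn)}\ \ge\ 1,
\]
with equality at $\theta^*$. So the MLE minimizes the limiting objective globally, however many local maxima the likelihood has. At finite $m$, a small gradient remains at $\theta^*$. Changing the $i$th weight moves this gradient roughly along the score of $x_i$. If the scores span the parameter space, a small change in the weights cancels it exactly.

\subsection{Definition}

Let $x_1,\dots,x_n\in\R^d$ be data examples, with repetitions allowed. Let $P_\theta$, $\theta\in\Theta\subseteq\R^k$, have density $p_\theta$. For i.i.d.\ samples $\tilde x_1^\theta,\dots,\tilde x_m^\theta\sim P_\theta$, put
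\[
R_i^\theta=\min_{j\le m}\|\tilde x_j^\theta-x_i\|^2,\qquad F_i^\theta(t)=P_\theta(B_{x_i}(t)),\qquad \ell(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(x_i),
\]
where $B_x(t)$ is the closed Euclidean ball of radius $t$ about $x$. Let $\theta^*$ maximize $\ell$, and write $p_i^*=p_{\theta^*}(x_i)$. We call $m$ \emph{exact} if there are weights $w_1,\dots,w_n>0$ such that
\begin{equation}\label{eq:exact}
\arg\min_{\theta\in\Theta}\ \sum_{i=1}^n w_i\,\E[R_i^\theta]=\{\theta^*\}.
\end{equation}
As in \citet{limalik}, the weights may depend on $m$, the model and the data, and hence on $\theta^*$. The \emph{scores} and their \emph{spanning margin} are
\[
s_i=\nabla_\theta\log p_\theta(x_i)\big|_{\theta=\theta^*},\qquad \gamma=\min_{\|u\|=1}\frac1n\sum_{i=1}^n|\langle s_i,u\rangle|.
\]

\section{Why a New Theorem Is Needed}\label{sec:why}

\citet{limalik} define $\Psi(z)=\min_\theta\{\E\min_j\|\tilde x_j^\theta\|^2:\ p_\theta(0)=z\}$. We take its domain to be the set of attained density values. Their weights are $w_i=-1/(\Psi'(p_i^*)p_i^*)$, where we have supplied a missing minus sign, since $\Psi$ is decreasing. Besides uniqueness of the MLE, they assume:
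\begin{enumerate}
\item $p_\theta(x)$ is differentiable in $\theta$ and continuous in $x$.
\item The family is closed under translations.
\item For all $\theta_1,\theta_2$ there is $\theta_0$ with $p_{\theta_0}(0)=\max\{p_{\theta_1}(0),p_{\theta_2}(0)\}$ such that $\|\tilde x_1^{\theta_0}\|$ is stochastically at most both $\|\tilde x_1^{\theta_1}\|$ and $\|\tilde x_1^{\theta_2}\|$.
\item Outside some ball about $\theta^*$, $p_\theta(x_i)<p_i^*$ for all $i$.
\item $\Psi$ is differentiable.
\item $\sum_iw_i\Psi(p_\theta(x_i))$ has no critical point other than $\theta^*$.
\end{enumerate}
They conclude that \eqref{eq:exact} holds, with equal weights if the $p_i^*$ are equal. The last step of their proof replaces $\Psi(p_\theta(x_i))$ by $\E[R_i^\theta]$, although the former is only a lower bound on the latter. This gap cannot be closed.

\begin{prop}\label{prop:counter}
Let $m\ge2$ and $P_\theta=\cN(\theta,\Sigma)$, where $\Sigma\succ0$ is fixed and is not a multiple of the identity. The six conditions hold for every dataset in which no example equals the sample mean. However:
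\begin{enumerate}
\item[(a)] For some such dataset, no positive weights satisfy \eqref{eq:exact}.
\item[(b)] For some such dataset with $n=3$ and $p_1^*=p_2^*=p_3^*$, the MLE does not minimize the unweighted objective.
\end{enumerate}
\end{prop}

The conditions also exclude $\cN(\mu,\sigma^2I)$ with $\sigma$ unknown. One can hold $p_\theta(0)=z$ fixed while $\sigma\to0$ and $\mu\to0$, so the infimum defining $\Psi(z)$ is zero and is not attained.

\section{Analysis}

We begin with the general result. All proofs are in the appendix.

\begin{thm}\label{thm:main}
Suppose that for some closed ball $\cB\subseteq\Theta$ of positive radius centred at $\theta^*$, some $r,\beta>0$ and all $i$:
\begin{itemize}
\item[\textup{(A1)}] On $\cB\times B_{x_i}(r)$, the density $p_\theta(x)$ is positive, and it and its first two derivatives in $\theta$ are jointly continuous.
\item[\textup{(A2)}] On $\cB$, $F_i^\theta(t)$ is $C^2$ in $\theta$ with derivatives bounded uniformly in $t$, and $\E\|\tilde x_1^\theta-x_i\|^\beta$ is bounded.
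\item[\textup{(A3)}] For each neighbourhood $N$ of $\theta^*$ there is $\delta>0$ such that $\frac1n\sum_i\log p_\theta(x_i')\le\ell(\theta^*)-\delta$ whenever $\theta\notin N$ and $\max_i\|x_i'-x_i\|\le\delta$.
\end{itemize}
Then:
\begin{enumerate}
\item[(a)] If the scores span $\R^k$, every sufficiently large $m$ is exact. One can take $w_i=(1+\xi_i)(p_i^*)^{2/d}$, where $\max_i|\xi_i|\to0$ as $m\to\infty$.
\item[(b)] If the scores span $\R^k$ and the problem is $K$-regular, as defined below, then every
\[
m\ge(C/\gamma)^{d/2}
\]
is exact, with $\max_i|\xi_i|\le Cm^{-2/d}/\gamma$. Here $C$ depends only on $d,k,K,n$. It does not depend on $n$ if $p_\theta(x_i)\ge1/K$ for all $i$ and all $\theta\in\Theta$.
\item[(c)] If the scores do not span $\R^k$ and $\sup_{\theta,i}p_\theta(x_i)<\infty$, then there is a model $\tilde p_\theta$ satisfying \textup{(A1)--(A3)}, with $\tilde p_\theta(x_i)=p_\theta(x_i)$ for all $\theta$ and $i$, for which no $m$ is exact.
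\end{enumerate}
\end{thm}

We call the problem \emph{$K$-regular} if (A1)--(A3) hold with the following bounds:
\begin{itemize}
\item $r=\beta=1/K$, the bounds in (A2) are at most $K$, and $\delta=1/K$ works in (A3) for $N=\cB$.
\item On $\cB\times B_{x_i}(r)$ we have $1/K\le p_\theta(x)\le K$. All partial derivatives of order at most two in $\theta$ and at most two in $x$ are continuous there and bounded by $K$.
\item $-\nabla^2\ell\succeq I/K$ on $\cB$.
\end{itemize}

Conditions (A1) and (A2) concern only parameters near $\theta^*$, and they allow heavy tails. Condition (A3) says that the uniqueness of the MLE is stable under small movements of the data. By uniform continuity, it holds whenever $\Theta$ is compact, $p_\theta(x)$ is jointly continuous and the MLE is unique. Part (c) shows that no condition on the functions $\theta\mapsto p_\theta(x_i)$ weaker than spanning would suffice.

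As an example, take a minimal exponential family $p_\theta(x)\propto b(x)e^{\langle\theta,T(x)\rangle}$, with $\theta^*$ interior to the natural parameter space. Suppose that $\log b$ and $T$ are continuous near the data and that $P_{\theta^*}$ has a finite moment of some positive order. Then (A1) is immediate. In (A2), the derivatives are bounded in terms of the covariance of $T$. The moment bound follows from Cauchy--Schwarz, because $p_\theta/p_{\theta^*}$ is bounded in $L^2(P_{\theta^*})$ near $\theta^*$. In (A3), the perturbed log-likelihood is concave and converges locally uniformly to the strictly concave $\ell$, so the gap on a small sphere about $\theta^*$ extends to its exterior. The scores span exactly when the $T(x_i)$ lie in no affine hyperplane. Thus part (a) covers Gaussians with unknown mean and covariance, for almost every dataset with $n\ge(d+1)(d+2)/2$.

The original theorem has no threshold on $m$. Even among location families, that is possible only under symmetry.

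\begin{thm}\label{thm:all}
Let $p_\theta(x)=e^{-V(x-\theta)}$, $\theta\in\R^d$, where $V:\R^d\to\R$ is differentiable, strictly convex and minimized at $0$. Every $m\ge1$ is exact for every dataset if and only if $V(y)$ depends only on $\|y\|$. In that case, for each $m$, the weight $w_i$ can be taken to be a function of $p_i^*$ alone.
\end{thm}

Once the scale is unknown, even spherical symmetry does not remove the threshold. Consider $P_\theta=\cN(\mu,\sigma^2I)$ with $\theta=(\mu,\sigma)\in\R^d\times(0,\infty)$, and examples that are not all equal. The standardized examples $y_i=(x_i-\mu^*)/\sigma^*$ have mean zero and mean squared norm $d$. Define
\[
\Delta=\max\Big\{\frac1d\sum_iv_i\|y_i\|^2:\ v_i\ge0,\ \sum_iv_i=1,\ \sum_iv_iy_i=0\Big\}-1\ \ge\ 0.
\]
This is the largest relative increase in variance that reweighting can produce without moving the mean. Gaussian rate--distortion theory~\citep{cover} suggests that the nearest-sample loss shrinks the variance by a factor of about $1-m^{-2/d}$ in high dimensions. The weights must undo this shrinkage, which points to a threshold at $m^{2/d}\Delta=1$.

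\begin{thm}\label{thm:gauss}
For the model $\cN(\mu,\sigma^2I)$:
\begin{enumerate}
\item[(a)] For each $M\ge1$ there are $c,C>0$, depending on $M$ alone, such that if $\max_i\|y_i\|^2\le Md$, then
\[
m^{2/d}\Delta\ge C\ \Rightarrow\ m\text{ is exact},\qquad m^{2/d}\Delta\le c\ \Rightarrow\ m\text{ is not exact}.
\]
In particular, some $m$ is exact if and only if the examples do not lie on a common sphere.
\item[(b)] Along any sequence of datasets with $d\to\infty$ and $\max_i|\|y_i\|^2/d-1|\to0$, these implications eventually hold with any fixed $c<1<C$.
\item[(c)] Let the examples be i.i.d.\ from the model, with $d\to\infty$, $n/d\to\infty$ and $\log n=d^{o(1)}$. For each $\eta>0$, with probability tending to one, every $m\ge d^{(1/4+\eta)d}$ is exact and no $m\le d^{(1/4-\eta)d}$ is exact.
\item[(d)] For each $d$ there are $K,c'>0$ and $K$-regular problems with $n=4d$ and arbitrarily small $\gamma>0$ for which no $m\le(c'/\gamma)^{d/2}$ is exact. So the order in Theorem~\ref{thm:main}(b) is optimal.
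\end{enumerate}
\end{thm}

Exact weights depend on $\theta^*$, here as in the original theorem. Our last result bounds the cost of using simpler weights. It needs no spanning condition.

\begin{thm}\label{thm:free}
Let the problem be $K$-regular. There is a constant $C$, with the same dependence as in Theorem~\ref{thm:main}(b), such that for $m\ge C$:
\begin{enumerate}
\item[(a)] $\sum_i(p_i^*)^{2/d}\,\E[R_i^\theta]$ has a unique minimizer, which is within $Cm^{-2/d}$ of $\theta^*$. When the $p_i^*$ are equal, this applies to unweighted IMLE.
\item[(b)] If $p_\theta(x_i)\ge1/K$ for all $i$ and all $\theta\in\Theta$, then $\sum_i\log\E[R_i^\theta]$ has a unique minimizer $\hat\theta$, and $\|\hat\theta-\theta^*\|\le Cm^{-2/d}$. Moreover, $\hat\theta$ minimizes the weighted objective with $w_i=1/\E[R_i^{\hat\theta}]$.
\end{enumerate}
\end{thm}

\section{Discussion}

\subsection{Do the Results Cover Large Neural Generators?}

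Usually not. The scores sum to zero, so they can span only if $n>k$. A generator whose latent dimension is below $d$ also has no density unless noise is added. Theorem~\ref{thm:main}(c) shows that an exact identity for $n\le k$ must use further structure of the model, such as the symmetry in Theorem~\ref{thm:all}.

\subsection{Does the Lower Bound Conflict with the Empirical Success of IMLE?}

No. Theorem~\ref{thm:gauss}(c) concerns equality with the MLE, and says nothing about sample quality or mode coverage. It does show that, at practical values of $m$ in high dimensions, those properties cannot in general be explained by exact equivalence to maximum likelihood.

\section{Conclusion}

Weighted IMLE recovers the MLE exactly, with finitely many samples, in smooth models with a stable unique MLE and spanning scores. Neither the spanning condition nor the threshold on $m$ can be dropped in general. Among smooth strictly log-concave location families, the threshold disappears precisely under spherical symmetry.

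\section{Appendix}

We establish five lemmas and then turn to the stated results. Throughout, $a=2/d$, $\kappa$ is the volume of the unit ball in $\R^d$, and $\phi(u)=\max\{1-u,0\}^m$. Write
\begin{align*}
h_i(\theta)&=\E[R_i^\theta]=\int_0^\infty\phi(F_i^\theta(t))\,2t\,dt,\\
c_m&=\int_0^\infty\phi(\kappa t^d)\,2t\,dt=\frac{\Gamma(1+a)\,m!}{\kappa^a\,\Gamma(m+1+a)}\asymp m^{-a}.
\end{align*}
The $C^2$ norm of a function is the largest of the suprema of its absolute value, its gradient norm and the operator norm of its Hessian. Positive constants $c,C$ may change from line to line, and never depend on $m$.

The first lemma extends the classical limit of random quantization to derivatives in $\theta$.

\begin{lem}\label{lem:local}
Under \textup{(A1)} and \textup{(A2)}, $h_i$ is $C^2$ on $\cB$ for large $m$, and
\[
\big\|h_i(\theta)/c_m-p_\theta(x_i)^{-a}\big\|_{C^2(\cB)}\to0.
\]
In the $K$-regular case this norm is at most $Cm^{-a}$ for $m\ge C$, where $C=C(d,k,K)$.
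\end{lem}

\begin{proof}
Let $m\ge3+3/\beta$. Put $F=F_i^\theta(t)$ and $G=\kappa t^dp_\theta(x_i)$, so that $c_mp_\theta(x_i)^{-a}=\int_0^\infty\phi(G)\,2t\,dt$. Let $\partial^\alpha$ be a derivative in $\theta$ of order $0$, $1$ or $2$. By (A1), there is $t_0\in(0,r]$ such that, for $\theta\in\cB$ and $t\le t_0$,
\[
ct^d\le F,G\le\tfrac12,\qquad |\partial^\alpha F|+|\partial^\alpha G|\le Ct^d,\qquad |\partial^\alpha(F-G)|\le t^d\omega(t),
\]
where $\omega$ is bounded and $\omega(t)\to0$ as $t\to0$. In the $K$-regular case we may take $\omega(t)=Ct^2$, because the linear term in the Taylor expansion of $\partial^\alpha p_\theta$ about $x_i$ integrates to zero over a ball.

For $u$ between $F$ and $G$ and $j\le3$, we have $|\phi^{(j)}(u)|\le8m^je^{-cmt^d}$. The chain rule therefore gives
\[
|\partial^\alpha(\phi(F)-\phi(G))|\le C\omega(t)(1+mt^d)^3e^{-cmt^d}\qquad(t\le t_0).
\]
After the substitution $t=m^{-1/d}s$, the integral of this bound against $2t\,dt$ is at most
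\[
Cm^{-a}\int_0^{t_0m^{1/d}}\omega(m^{-1/d}s)(1+s^d)^3e^{-cs^d}s\,ds.
\]
This is $o(m^{-a})$ by dominated convergence, and at most $Cm^{-2a}$ in the $K$-regular case.

For $t>t_0$, monotonicity and Markov's inequality give $1-F\le\min\{1-c,Ct^{-\beta}\}$. Hence by (A2),
\[
|\partial^\alpha\phi(F)|\le Cm^2(1-F)^{m-2}\le Cm^2e^{-cm}t^{-3}.
\]
The last bound also holds for $\partial^\alpha\phi(G)$, since $G\ge c$ for $t>t_0$ and $G>1$ for $t\ge C$. So this range contributes at most $Cm^2e^{-cm}$. The same bounds justify differentiation under the integral. Dividing by $c_m$ proves the lemma. In the $K$-regular case, all constants used depend only on $d,k,K$.
\end{proof}

\begin{lem}\label{lem:global}
Let $\bar p\ge\underline p>0$, and suppose that $p_\theta\le\bar p$ on $B_{x_i}(\delta)$. Then
\[
h_i(\theta)\ge(1-\zeta_m)\,c_m\,\bar p^{\,-a},\qquad\text{where}\quad\zeta_m=\kappa^{-a}c_m^{-1}e^{-m\kappa\underline p\delta^d}\to0.
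\]
\end{lem}

\begin{proof}
Since $F_i^\theta(t)\le\kappa\bar pt^d$ for $t\le\delta$,
\[
h_i(\theta)\ge\int_0^\delta\phi(\kappa\bar pt^d)\,2t\,dt\ge\bar p^{\,-a}\Big(c_m-\int_{\delta\underline p^{1/d}}^\infty\phi(\kappa t^d)\,2t\,dt\Big).
\]
In the last integral, $\phi(\kappa t^d)$ is at most $e^{-m\kappa\underline p\delta^d}$, and it vanishes once $t^2\ge\kappa^{-a}$.
\end{proof}

For the remaining lemmas, let $Z_1,\dots,Z_m$ be i.i.d.\ with a positive log-concave density $q$ on $\R^d$, and put $h(y)=\E\min_j\|y-Z_j\|^2$. Let $U$ denote the minimum of $m$ independent uniform variables on $(0,1)$.

\begin{lem}\label{lem:convex}
\begin{enumerate}
\item[(a)] $h$ is differentiable, and $\nabla h(y)=2\E[y-Z_{j(y)}]$, where $Z_{j(y)}$ is the sample nearest to $y$. In particular, $\nabla h(y)-2y$ is bounded for each $m$.
\item[(b)] For each $x$, the function $(\mu,\sigma)\mapsto\sigma^2h((x-\mu)/\sigma)$ is convex on $\R^d\times(0,\infty)$.
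\item[(c)] If $q(y)$ is a strictly decreasing function of $\|y\|$, then $h$ is radial and strictly convex.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The nearest sample is almost surely unique, and $\min_j\|y-Z_j\|^2$ is locally Lipschitz in $y$ with an integrable constant. So we may differentiate under the expectation. Also $\E\|Z_{j(y)}\|\le m\E\|Z_1\|$.

(b) Let $Q(y,\cdot)$ be the inverse of $t\mapsto\Pr(Z_1\in B_y(t))$, so that $h(y)=\E\,Q(y,U)^2$. By the theorem of \citet{prekopa}, a measure $P$ with a log-concave density satisfies $P((1-\lambda)A+\lambda B)\ge P(A)^{1-\lambda}P(B)^\lambda$ for convex sets $A,B$ and $\lambda\in(0,1)$. Applied to balls, this shows that $\{(y,t):\Pr(Z_1\in B_y(t))\ge u\}$ is convex for $u\in(0,1)$. This set is the epigraph of $Q(\cdot,u)$, so $Q(\cdot,u)$ is convex. Its perspective $\sigma Q((x-\mu)/\sigma,u)$ is then nonnegative and convex in $(\mu,\sigma)$. Squaring and taking expectations preserve convexity.

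(c) Clearly $Q(\cdot,u)$ is radial. Let $e$ be a unit vector and $0\le s<s'$. The reflection exchanging $se$ and $s'e$ maps $B_{s'e}(t)\setminus B_{se}(t)$ onto $B_{se}(t)\setminus B_{s'e}(t)$, and moves each point of the first set strictly closer to the origin. So $B_{se}(t)$ has strictly greater probability, and $Q(y,u)$ increases strictly with $\|y\|$.

Now take $y_0\ne y_1$. If their norms differ, the convexity inequality for $Q(\cdot,u)^2$ is strict because the square is strictly convex. If their norms agree, it is strict because points strictly between them have smaller norm.
\end{proof}

In the next two lemmas, $q$ is the standard Gaussian density, $\rho=\|y\|$ satisfies $\rho^2\le Md$, and constants depend on $M$ alone. Put $R=\min_j\|y-Z_j\|^2$ and $X=m^aR/d$. The \emph{limiting regime} means any sequence along which $d\to\infty$, $m^{-a}\to0$ and $\rho^2/d\to1$.

\begin{lem}\label{lem:moments}
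We have $\Pr(X\ge c)\ge1/2$ and $\E X^4\le C$. In the limiting regime, $X\to1$ in probability.
\end{lem}

\begin{proof}
We may take $U$ to be the Gaussian measure of $B_y(\sqrt R)$. By the mean value theorem, some $z\in B_y(\sqrt R)$ satisfies
\begin{equation}\label{eq:mv}
(mU)^a=k_d\,X\,e^{-\|z\|^2/d},\qquad k_d=\frac{d}{2\,\Gamma(1+d/2)^{2/d}}.
\end{equation}
By Stirling's formula $k_d\to e$, so $k_d$ lies between two positive absolute constants. Since $\Pr(mU\ge1/2)=(1-\frac1{2m})^m\ge1/2$ and $a\le2$, the first claim follows.

On the event $R\le2(M+1)d$, \eqref{eq:mv} gives $X\le C(mU)^a$, and $\E(mU)^{4a}\le1+\E(mU)^8\le1+8!$. Off this event, each of $Z_2,\dots,Z_m$ has squared distance from $y$ above $2(M+1)d$. By Markov's inequality and independence, that has probability at most $2^{1-m}$. The contribution to $\E X^4$ is therefore at most
\[
m^8d^{-4}\,2^{1-m}\,\E\|y-Z_1\|^8\le C.
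\]

In the limiting regime, $R/d=m^{-a}X\to0$ in probability, so $\|z\|^2/d\to1$. The variables $\log(mU)$ are tight and $a\to0$, so $(mU)^a\to1$. Now \eqref{eq:mv} gives $X\to1$.
\end{proof}

\begin{lem}\label{lem:bessel}
There are $b>0$ and $\tau\in[c,C]$, depending on $\rho,d,m$, such that
\[
\nabla h(y)=2by,\qquad h(y)=b\,(d+\tau\rho^2m^{-a}).
\]
In the limiting regime, $\tau\to1$.
\end{lem}

\begin{proof}
Given $R$, the direction $\omega$ of $y-Z_{j(y)}$ has density proportional to $e^{\sqrt R\langle y,\omega\rangle}$ on the unit sphere. Put $s=\rho\sqrt R$. The mean of this von Mises--Fisher law is $A_d(s)y/\rho$, or zero if $y=0$, where $A_d=I_{d/2}/I_{d/2-1}\in[0,1]$ is a ratio of modified Bessel functions~\citep{mardia}. For $d=1$ this reads $A_1=\tanh$. The recurrence $I_{\nu-1}(s)-I_{\nu+1}(s)=2\nu I_\nu(s)/s$ gives $A_d(s)=s/(d+sA_{d+2}(s))$. Define
\[
J_1=\frac d{d+sA_{d+2}(s)},\qquad J_2=\frac d{d+2+sA_{d+4}(s)}.
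\]
Then $A_d(s)=sJ_1/d$ and $sA_{d+2}(s)=s^2J_2/d=\rho^2m^{-a}XJ_2$. By Lemma~\ref{lem:convex}(a), $\nabla h(y)=2by$ with $b=\E[RJ_1]/d$. Since $1-J_1=J_1sA_{d+2}(s)/d$,
\[
h(y)-db=\E[R(1-J_1)]=b\,\rho^2m^{-a}\,\tau,\qquad\text{where}\quad\tau=\frac{\E[X^2J_1J_2]}{\E[XJ_1]}.
\]
As $s/d\le\sqrt{Mm^{-a}X}$, both $J_1$ and $J_2$ lie between $(1+2/d+\sqrt{Mm^{-a}X})^{-1}$ and $1$. By Lemma~\ref{lem:moments}, the two expectations defining $\tau$ are bounded above. They are bounded away from zero because $c\le X\le C$ with probability at least $1/4$. In the limiting regime, $X,J_1,J_2\to1$ in probability. The fourth moment bound gives uniform integrability, so $\tau\to1$.
\end{proof}

With these lemmas in hand, we prove the results of the main text.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Define
\[
f_i(\theta)=\frac{(p_i^*)^ah_i(\theta)}{c_m},\qquad\varphi_i(\theta)=\Big(\frac{p_i^*}{p_\theta(x_i)}\Big)^a,\qquad L_m=\frac1n\sum_if_i,\qquad L=\frac1n\sum_i\varphi_i.
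\]
By Lemma~\ref{lem:local}, $\epsilon_m=\max_i\|f_i-\varphi_i\|_{C^2(\cB)}$ tends to zero. In the $K$-regular case, $\epsilon_m\le Cm^{-a}$.

\emph{Step 1: convexity near $\theta^*$.} With $\ell_i(\theta)=\log p_\theta(x_i)$,
\[
\nabla^2L=\frac1n\sum_i\varphi_i\,\big(a^2\nabla\ell_i\nabla\ell_i^\top-a\nabla^2\ell_i\big).
\]
At $\theta^*$ we have $\varphi_i=1$ and $\nabla^2\ell\preceq0$. Since the scores span, $\nabla^2L(\theta^*)\succ0$. So $\nabla^2L\succeq\lambda I$ on a closed ball $\cB_0\subseteq\cB$ about $\theta^*$, for some $\lambda>0$. Let $\delta$ be given by (A3) for $N=\cB_0$.

In the $K$-regular case, $\lambda$ and $\delta$ can be chosen in terms of $d,k,K$, without using spanning. Indeed, $|\varphi_i-1|\le C\|\theta-\theta^*\|$ on $\cB$, so $\nabla^2L\succeq(a/K-C\|\theta-\theta^*\|)I$. Take $\lambda=a/(2K)$ and $\cB_0=\cB\cap B_{\theta^*}(r_0)$, with $r_0=r_0(d,k,K)$ small. On $\cB\setminus\cB_0$, strong concavity gives $\ell\le\ell(\theta^*)-r_0^2/(2K)$, and $\log p_\theta$ is $C$-Lipschitz on each $B_{x_i}(r)$. Together with the assumed gap outside $\cB$, this gives $\delta=\delta(d,k,K)$.

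\emph{Step 2: a gap away from $\theta^*$.} Put $\underline p=(4n)^{-1/a}\min_ip_i^*$. Fix $\theta\notin\cB_0$, and let $\bar p_i$ be the supremum of $p_\theta$ on $B_{x_i}(\delta)$.

If some $\bar p_i<\underline p$, Lemma~\ref{lem:global} with $\bar p=\underline p$ gives $f_i(\theta)\ge4n(1-\zeta_m)$, so $L_m(\theta)\ge4(1-\zeta_m)$. Otherwise, (A3) shows that all $\bar p_i$ are finite and that $\frac1n\sum_i\log\bar p_i\le\ell(\theta^*)-\delta$. Lemma~\ref{lem:global} and AM--GM then give, once $\zeta_m<1$,
\begin{equation}\label{eq:gap}
L_m(\theta)\ge\prod_if_i(\theta)^{1/n}\ge(1-\zeta_m)\prod_i(p_i^*/\bar p_i)^{a/n}\ge(1-\zeta_m)e^{a\delta}.
\end{equation}
So there are $\eta>0$ and $m_1$ such that $L_m\ge1+\eta$ outside $\cB_0$ for all $m\ge m_1$. If $p_\theta(x_i)\ge1/K$ throughout $\Theta$, we take $\underline p=1/K$ instead, and the first case never occurs.

\emph{Step 3: cancelling the gradient.} Let $g_i=\nabla f_i(\theta^*)$ and $\bar g=\frac1n\sum_ig_i$. Then $\|g_i+as_i\|\le\epsilon_m$. As $\sum_is_i=0$, we get $\|\bar g\|\le\epsilon_m$.

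Suppose that $\epsilon_m\le a\gamma/2$. The compact convex set $\{\frac1n\sum_i\xi_ig_i:|\xi_i|\le1\}$ has support function $\frac1n\sum_i|\langle g_i,u\rangle|$, which is at least $a\gamma/2$ for every unit vector $u$. It therefore contains $B_0(a\gamma/2)$. By scaling, there are $\xi_i$ with
\[
\frac1n\sum_i\xi_ig_i=-\bar g,\qquad\max_i|\xi_i|\le\nu:=\frac{2\epsilon_m}{a\gamma}.
\]
The function $W=\frac1n\sum_i(1+\xi_i)f_i$ thus satisfies $\nabla W(\theta^*)=0$.

\emph{Step 4: global optimality.} If $\nu<1$ and $m\ge m_1$, the weights are positive, $W(\theta^*)\le(1+\nu)(1+\epsilon_m)$, and
\[
\nabla^2W\succeq(\lambda-\epsilon_m-C\nu)I\ \text{ on }\cB_0,\qquad W\ge(1-\nu)(1+\eta)\ \text{ outside }\cB_0.
\]
Once $\epsilon_m$ and $\nu$ are below a positive constant, $W$ is strictly convex on $\cB_0$ and exceeds $W(\theta^*)$ outside it. Then $\theta^*$ is its unique global minimizer, which proves (a).

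In the $K$-regular case, $\gamma\le\max_i\|s_i\|\le C$. So every requirement on $m$ above follows from $m^a\ge C/\gamma$ with $C$ large enough. The number $n$ enters the constants only through $\underline p$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $u$ be a unit vector orthogonal to all the scores. About each distinct data point $x$, choose a ball $D_x$. Take these balls disjoint and so small that $S(\theta)=\sum_xp_\theta(x)\operatorname{vol}(D_x)\le1/2$ for all $\theta$. Let $q_1,q_2$ be uniform densities on two further balls, disjoint from the $D_x$. Place them so that each example is strictly closer to every point of the first than to any point of the second. Put $\pi(\theta)=(1+e^{-\langle u,\theta-\theta^*\rangle})^{-1}$ and
\[
\tilde p_\theta=\sum_xp_\theta(x)\mathbf 1_{D_x}+(1-S(\theta))\big(\pi(\theta)q_1+(1-\pi(\theta))q_2\big).
\]
This is a probability density with bounded support, and it equals $p_\theta(x_i)$ near $x_i$. It inherits (A1)--(A3).

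At $\theta^*$, the derivatives of $p_\theta(x_i)$ and $S(\theta)$ along $u$ vanish. For the new model, therefore,
\[
\partial_uF_i^{\theta^*}(t)=\tfrac14(1-S(\theta^*))\int_{B_{x_i}(t)}(q_1-q_2)\ge0.
\]
The inequality is strict on an interval on which $F_i^{\theta^*}<1$. Hence
\[
\partial_uh_i(\theta^*)=-m\int_0^\infty(1-F_i^{\theta^*}(t))^{m-1}\,\partial_uF_i^{\theta^*}(t)\,2t\,dt<0
\]
for all $i$ and $m$. No positive combination of the $h_i$ is stationary at $\theta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
With $q=e^{-V}$, we have $h_i(\theta)=h(x_i-\theta)$.

Suppose first that $V$ is radial. By Lemma~\ref{lem:convex}, $h$ is also radial, differentiable and strictly convex. So for $y\ne0$, both $\nabla V(y)$ and $\nabla h(y)$ are positive multiples of $y$, and both vanish at $0$. Thus $\nabla V(y)=w(\|y\|)\nabla h(y)$ for a positive function $w$. Take $w_i=w(\|x_i-\theta^*\|)$, which is a function of $p_i^*$. The weighted objective is strictly convex, and its gradient at $\theta^*$ is $-\sum_i\nabla V(x_i-\theta^*)=0$. This gives \eqref{eq:exact}.

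Conversely, suppose that every $m$ is exact for every dataset. The dataset $\{0\}$ gives $\nabla h(0)=0$ for all $m$. For $m=1$ this says $\E Z_1=0$, so $\nabla h(y)=2y$ when $m=1$.

If $d=1$, put $F(t)=\Pr(|Z_1|\le t)$. By Lemma~\ref{lem:convex}(a),
\[
\int_0^\infty(1-F(t))^{m-1}\,t\,(q(t)-q(-t))\,dt=0\qquad\text{for all }m\ge1.
\]
The image of the finite signed measure $t(q(t)-q(-t))\,dt$ under the continuous injective map $1-F$ is a measure on $[0,1]$ whose moments all vanish. It is therefore zero, and $q$ is even.

Now let $d\ge2$. The map $\nabla V$ is continuous and injective. By invariance of domain, its range $D$ is open, and $D$ contains $0$. Fix $y\ne0$ and put $g=\nabla V(y)\ne0$. Choose $y'$ such that $\nabla V(y')$ is a negative rational multiple of $g$. Let $S$ be the set of $z$ for which $\nabla V(z)$ is a positive rational multiple of $g$. It contains $y$.

The set $S$ is unbounded. To see this, take positive rationals $t_l\to t^*=\sup\{t:tg\in D\}$ with $t_lg\in D$. If their preimages were bounded, continuity would give $t^*<\infty$ and $t^*g\in D$, contradicting the openness of $D$.

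For each $z\in S$, suitable numbers of copies of $z$ and $y'$ form a dataset with MLE $0$. Exactness forces $\nabla h(z)$ to be a negative multiple of $\nabla h(y')$. Applying this also to $y$, we see that $\nabla h(z)$ is a positive multiple of $\nabla h(y)$, for every $m$. The case $m=1$ shows that $S$ lies on the ray through $y$. For general $m$, let $\|z\|\to\infty$ in $S$. By Lemma~\ref{lem:convex}(a), $\nabla h(z)/\|z\|\to2y/\|y\|$, so $\nabla h(y)$ is parallel to $y$.

Since $y$ was arbitrary and spheres are connected, $h$ is radial for every $m$. Lemma~\ref{lem:local}, applied to the constant family with density $q$, gives $h(y)/c_m\to q(y)^{-a}$. Hence $q$ is radial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
After translating and rescaling, we may assume that $\theta^*=(0,1)$ and $x_i=y_i$. The objective
\[
W(\mu,\sigma)=\sum_iw_i\,\sigma^2h((y_i-\mu)/\sigma)
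\]
is convex by Lemma~\ref{lem:convex}(b). It is real analytic, being the integral of a function of quadratic growth against a Gaussian density. If it had two minimizers, it would be constant on a segment, and hence on an unbounded ray. Along such a ray, either $\sigma\to\infty$, or $\sigma$ is fixed and $\|\mu\|\to\infty$. Both force $W\to\infty$, since $h$ is continuous, positive and tends to infinity. So \eqref{eq:exact} is equivalent to $\nabla W(0,1)=0$.

Let $\rho_i,b_i,\tau_i$ be the quantities of Lemma~\ref{lem:bessel} at $y_i$. At $(0,1)$,
\begin{align*}
\nabla_\mu W&=-2\sum_iw_ib_iy_i,\\
\partial_\sigma W&=\sum_iw_i\big(2h(y_i)-\langle y_i,\nabla h(y_i)\rangle\big)=2\sum_iw_ib_i\big(d-\rho_i^2(1-\tau_im^{-a})\big).
\end{align*}
Setting $v_i\propto w_ib_i$, we find that $m$ is exact if and only if some strictly positive probability vector $v$ satisfies
\begin{equation}\label{eq:lp}
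\sum_iv_iy_i=0,\qquad H(v):=\sum_iv_i\rho_i^2(1-\tau_im^{-a})=d.
\end{equation}

Let $\tau_-$ and $\tau_+$ be the smallest and largest $\tau_i$. If \eqref{eq:lp} holds, then $\sum_iv_i\rho_i^2\ge d$, and
\begin{equation}\label{eq:nec}
d\Delta\ge\sum_iv_i\rho_i^2-d=m^{-a}\sum_iv_i\rho_i^2\tau_i\ge m^{-a}\tau_-d.
\end{equation}
Conversely, suppose that
\begin{equation}\label{eq:suf}
m^a\Delta>\tau_+(1+\Delta).
\end{equation}
A maximizer $v$ in the definition of $\Delta$ has $H(v)\ge d(1+\Delta)(1-\tau_+m^{-a})>d$. The uniform vector has $H<d$. Some strict convex combination of the two is positive and solves \eqref{eq:lp}.

(a) The two implications follow from \eqref{eq:nec} and \eqref{eq:suf}, because $c\le\tau_i\le C$ and $1+\Delta\le M$. Hence an exact $m$ exists if and only if $\Delta>0$. The uniform vector is relatively interior to the feasible set defining $\Delta$. So $\Delta=0$ if and only if $\sum_iv_i\rho_i^2$ is constant on the affine space $\{v:\sum_iv_i=1,\ \sum_iv_iy_i=0\}$. By linear algebra, this means that $\|y_i\|^2=\alpha+2\langle z,y_i\rangle$ for some $\alpha,z$ and all $i$. That is, the examples lie on a sphere centred at some $z$.

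(b) Here $\Delta\to0$. If $m^a\Delta\ge C>1$, then $m^{-a}\to0$, so $\tau_+\to1$ and \eqref{eq:suf} eventually holds. Conversely, along any subsequence with $m$ exact, part (a) forces $m^{-a}\to0$. Then $\tau_-\to1$, and \eqref{eq:nec} gives $\liminf m^a\Delta\ge1$.

(c) We return to unstandardized data, and may assume that $x_i\sim\cN(0,I)$. Let $\bar x$ be their mean. Expanding the squares gives
\[
\Delta=\frac1{d(\sigma^*)^2}\Big(\max_v\sum_iv_i\|x_i\|^2-\frac1n\sum_i\|x_i\|^2\Big),
\]
where $v$ ranges over probability vectors with $\sum_iv_ix_i=\bar x$. Since $d/n\to0$, we have $\|\bar x\|\to0$, $\frac1n\sum_i\|x_i\|^2-d\to0$ and $\sigma^*\to1$ in probability. By the chi-squared tail bound, $\max_i\|x_i\|^2\le d+O(\sqrt{d\log n}+\log n)$ with probability tending to one. So with such probability, $\Delta\le d^{-1/2+o(1)}$ and part (a) applies with $M=2$.

For the lower bound, consider the sets $E_u=\{x:\|x\|^2\ge d+\sqrt d,\ \langle u,x\rangle\ge1\}$, indexed by unit vectors $u$. Each has probability at least
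\[
\Pr(\cN(0,1)\ge1)\,\Pr(\chi^2_{d-1}\ge d-1+\sqrt d),
\]
which stays bounded away from zero by the central limit theorem. The class has VC dimension at most $d+1$. By the inequality of \citet{vc}, its empirical frequencies are uniformly within $O(\sqrt{(d/n)\log(n/d)})=o(1)$ of its probabilities, with probability tending to one. On that event, every $E_u$ contains an example.

The convex hull of the examples with $\|x_i\|^2\ge d+\sqrt d$ then contains the unit ball, and so contains $\bar x$ once $\|\bar x\|\le1$. Hence $\Delta\ge(1-o(1))d^{-1/2}$ with probability tending to one. The claim follows from (a) with $\Delta=d^{-1/2+o(1)}$.

(d) For $0<t\le1/2$, take the $4d$ points $\pm\sqrt{d(1+t)}\,e_j$ and $\pm\sqrt{d(1-t)}\,e_j$, where the $e_j$ are the coordinate vectors. Then $\theta^*=(0,1)$ and $\Delta=t$. These datasets lie in a fixed bounded set and share the log-likelihood
\[
\ell(\mu,\sigma)=-d\log\sigma-\frac{\|\mu\|^2+d}{2\sigma^2}+\text{const},
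\]
whose Hessian at $\theta^*$ is negative definite. Moving the examples by $\delta\le1$ changes their first two moments by $O(\delta)$, uniformly in $t$. The argument for exponential families after Theorem~\ref{thm:main} therefore gives $K$-regularity, with $K$ independent of $t$.

The scores are $(y_i,\|y_i\|^2-d)$. Pairing opposite points shows that, for a unit vector $u=(u',u_0)$,
\[
\frac1n\sum_i|\langle s_i,u\rangle|\ge\max\big\{dt|u_0|,\ \|u'\|_1/\sqrt{2d}\big\}.
\]
So $\gamma\ge c_dt$ for some $c_d>0$, while $u=(0,1)$ gives $\gamma\le dt$. Now apply (a) with $M=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use Steps 1 and 2 of the proof of Theorem~\ref{thm:main}, which do not need spanning in the $K$-regular case.

(a) For $m\ge C$, we have $\nabla^2L_m\succeq\lambda I/2$ on $\cB_0$, and $L_m\ge1+\eta>L_m(\theta^*)$ outside $\cB_0$. So $L_m$ has a unique minimizer $\hat\theta$. Since $\|\nabla L_m(\theta^*)\|\le\epsilon_m$, strong convexity gives $\frac\lambda4\|\hat\theta-\theta^*\|^2\le\epsilon_m\|\hat\theta-\theta^*\|$. Finally, $\epsilon_m\le Cm^{-a}$.

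(b) Up to a positive factor and an additive constant, the objective is $\Lambda=\frac1n\sum_i\log f_i$. On $\cB$, it is within $C\epsilon_m$ of $a(\ell(\theta^*)-\ell)$ in $C^2$ norm. Outside $\cB_0$, \eqref{eq:gap} gives $\Lambda\ge a\delta+\log(1-\zeta_m)$. The argument of (a) now applies. For the last claim, AM--GM gives, for every $\theta$,
\[
\frac1n\sum_i\frac{h_i(\theta)}{h_i(\hat\theta)}\ge e^{\Lambda(\theta)-\Lambda(\hat\theta)}\ge1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We may assume that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1$ smallest and $\lambda_2>\lambda_1$. Let $q$ be the density of $\cN(0,\Sigma)$, and write $|\theta|_\Sigma=\|\Sigma^{-1/2}\theta\|$. The MLE is the sample mean. Conditions 1, 2 and 4 are clear.

For condition 3, we use the Poisson mixture representation of the noncentral chi-squared law. It shows that $\|\tilde x_1^\theta\|^2$ is distributed as
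\[
\|Z_1\|^2+\sum_{j=1}^d\lambda_j\sum_{l=1}^{N_j}E_{jl},
\]
with all variables independent, $E_{jl}\sim\chi^2_2$, and $N_j$ Poisson with mean $\theta_j^2/(2\lambda_j)$. The total $\sum_jN_j$ is Poisson with mean $|\theta|_\Sigma^2/2$. So among all $\theta$ with $|\theta|_\Sigma\ge s$, this variable is stochastically smallest at $\theta=s\sqrt{\lambda_1}e_1$. Taking $s=\min\{|\theta_1|_\Sigma,|\theta_2|_\Sigma\}$ for two given parameters $\theta_1,\theta_2$ proves condition 3. It also shows that
\[
\Psi(z)=g\big(\sqrt{2\log(q(0)/z)}\big)\quad(0<z\le q(0)),\qquad\text{where}\quad g(s)=h(s\sqrt{\lambda_1}e_1).
\]
The function $g$ is even, real analytic, convex by Lemma~\ref{lem:convex}(b), and not affine. So it is strictly convex, with $g'(s)>0$ for $s>0$, and it is a differentiable function of $s^2$. This gives condition 5, and shows that the weights $w_i=-1/(\Psi'(p_i^*)p_i^*)$ are positive when $x_i\ne\theta^*$. The function $\sum_iw_i\Psi(p_\theta(x_i))=\sum_iw_ig(|x_i-\theta|_\Sigma)$ is strictly convex, and its gradient at $\theta^*$ is $-\sum_is_i=0$. This gives condition 6.

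It remains to construct the datasets. Fix $u\ne0$. For large $t$, the sample nearest to $tu$ is the one maximizing $\langle u,Z_j\rangle$. Lemma~\ref{lem:convex}(a), dominated convergence and Gaussian conditioning give
\begin{equation}\label{eq:far}
\lim_{t\to\infty}\big(\nabla h(tu)-2tu\big)=-2\alpha_m\frac{\Sigma u}{\sqrt{u^\top\Sigma u}},
\end{equation}
where $\alpha_m>0$ is the expected maximum of $m\ge2$ independent standard normal variables.

(a) Take $u$ not an eigenvector of $\Sigma$. By \eqref{eq:far}, there is $y=tu$ with $\nabla h(y)\notin\operatorname{span}(y)$. Since $\nabla h(-Ny)/N\to-2y$, the vectors $\nabla h(y)$ and $\nabla h(-Ny)$ are linearly independent for some integer $N\ge1$. The dataset consisting of $N$ copies of $y$ and one copy of $-Ny$ has MLE $0$. By linear independence, no positive weights make the objective stationary there.

(b) Let $\omega_1=e_1$, $\omega_{2,3}=-\frac12e_1\pm\frac{\sqrt3}2e_2$ and $x_i=t\Sigma^{1/2}\omega_i$. Then $\theta^*=0$ and the $p_i^*$ are equal. By \eqref{eq:far}, as $t\to\infty$ the first coordinate of $\sum_i\nabla h(x_i)$ tends to
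\[
-2\alpha_m\lambda_1^{3/2}\left(\frac1{\lambda_1}-\frac2{\sqrt{\lambda_1^2+3\lambda_2^2}}\right)\ne0.
\]
So for large $t$, the unweighted objective is not stationary at the MLE.
\end{proof}

\end{document}
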